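# Global Stability of Smart Inverters on Linearized Radial Feeders with Unrestricted Parameters Is PSPACE-Hard

Claude

*Autonomous unpublished manuscript*

**Abstract.** Smart inverters that combine Volt-Var and Volt-Watt control are certified by slope conditions that are known to be conservative. This work shows that, in the worst case, the conservatism cannot be bounded by any factor unless NP = PSPACE. The model is that of Saha et al.: a radial feeder, linearized DistFlow equations, piece-wise linear droop curves and first-order filters. All data are fixed except the width of one Volt-Watt ramp. It is PSPACE-hard to distinguish a feeder that is globally stable for every width from one that, at every width below a given value, sustains nearly full-range swings of that inverter's output from an open set of initial states. The equilibrium is locally asymptotically stable in both cases. The proof constructs a feeder whose voltage response approximates a prescribed kernel, and then chooses a kernel that makes a single ramp iterate a Boolean circuit. Impedances, R/X ratios, ratings, ramp widths and time constants are unrestricted, and the construction spreads them over exponentially wide ranges.

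## Nomenclature

| Symbol | Meaning |
|---|---|
| $v_i,\ p_i,\ q_i$ | Voltage, real generation and reactive generation at node $i$ |
| $r_{ij},\ x_{ij}$ | Resistance and reactance of line $(i,j)$ |
| $\bar p_i,\ \bar q_i$ | Real and reactive power limits |
| $\mathcal B,\ \mathbf s^*$ | Set of states within these limits, equilibrium |
| $A,\ \epsilon,\ \xi$ | Target inverter, its ramp width, its curtailment command |
| $\sigma(u)$ | $\max(0,\min(1,u))$ |
| $\operatorname{sat}_c(u)$ | $\max(-c,\min(c,u))$ |
| $\ell^j$ | Impulse response of $(1+s)^{-j}$ |

## 1 Introduction

### 1.1 Motivation

For filtered Volt-Var and Volt-Watt control, Saha et al. [1] give the Lyapunov criterion

$$C_{p,i}^2+C_{q,i}^2<\frac{2v_i^{*2}}{r_i(\mathbf Z\mathbf Z^T)}. \tag{1}$$

Here $C_{p,i}$ and $C_{q,i}$ are the Lipschitz constants of the curves, $v_i^*$ is the equilibrium voltage, $\mathbf Z$ is the sensitivity matrix and $r_i$ is a row sum. Their local policy uses (1) to select a Volt-Watt ramp that is as narrow as possible, and they report that the criterion is conservative. This raises the question of how close a better criterion could come to the narrowest ramp that is actually safe. A sharp answer seems plausible, because the network is a tree, its sensitivity matrices are symmetric, and every controller is local and monotone.

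### 1.2 Related Literature

For Volt-Var control alone, this structure has been used successfully. Farivar, Chen and Low [2] identified a convex potential for the dynamics. Yuan et al. [3] proved global stability for all monotone Lipschitz controllers when the update step is small enough. Eggli et al. [4] showed that low-pass filters can stabilize steep local control laws. For combined real and reactive control, sufficient conditions were obtained by Baker et al. [5], Arnold et al. [6], and Stanojev, Guo and Hug [7]. No lower bound that applies to all efficiently checkable criteria appears to be known for this model.

Stability is hard to decide for more general systems. It is NP-hard for elementary discrete-time hybrid systems [8] and undecidable for discrete-time saturated linear systems [9]. Recent work proves undecidability for polynomial vector fields [10, 11] and hardness for quadratic ones [12]. Continuous-time Hopfield networks can simulate computations from prepared initial states [13]. These constructions choose the couplings between states freely. In a feeder, every coupling has the same sign and is determined by path sums on a tree, so the results do not transfer.

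The logic used below descends from Caianiello's threshold neuron with memory [14]. Joshi et al. [15] showed that iterating one linear threshold function can evaluate circuits of bounded depth. A stability result requires more: the simulation must run indefinitely in continuous time, and no initial state may sustain an oscillation that does not represent a computation.

### 1.3 Contribution

Theorem 1 shows that a feeder of droop inverters can approximate, up to scale, any finitely supported step kernel whose running integral is nonpositive. The approximation includes saturation and eventually holds from every initial state. Theorem 2 uses it to prove that global stability is PSPACE-hard. Corollary 1 concludes that, unless NP = PSPACE, every criterion with efficiently checkable certificates rejects some ramp on a feeder for which all ramps are safe. This covers centralized criteria that know the entire network and every curve. All three results allow arbitrary positive rational parameters.

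### 1.4 Paper Organization

Sections 2 and 3 specify the network and the inverters. Section 4 constructs a feeder with a prescribed response. Section 5 proves the lower bound, and Section 6 discusses its scope.

## 2 Linearized Network Equations

Consider a balanced radial feeder whose substation, node 0, is held at $v_0=1.04$ pu. For a line $(i,j)$ with $j$ downstream of $i$, let $P_{ij}$ and $Q_{ij}$ be generation minus load, summed over $j$ and all nodes downstream of it. The linearized DistFlow equations [16] in squared voltages are

$$v_j^2-v_i^2=2\,(r_{ij}P_{ij}+x_{ij}Q_{ij}),\qquad r_{ij},x_{ij}>0. \tag{2}$$

Loads are constant and may be capacitive. All data are rational numbers written in binary.

## 3 Smart Inverter Models

### 3.1 Control curves and dynamics

Every voltage in this work stays above 1 pu. In that range the IEEE 1547 curve shapes used in [1] are

$$f_{p,i}(v)=\bar p_i-\bar p_i\,\sigma\Big(\tfrac12+\frac{v-V_{p,i}}{\epsilon_{p,i}}\Big),\qquad f_{q,i}(v)=-\bar q_i\,\sigma\Big(\tfrac12+\frac{v-V_{q,i}}{\epsilon_{q,i}}\Big). \tag{3}$$

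Each apparent power rating is taken larger than $\bar p_i+\bar q_i$, so the available reactive power equals the hardware limit $\bar q_i$. An inverter may use one function or both. The dynamics are

$$T_{p,i}\,\dot p_i=f_{p,i}(v_i)-p_i,\qquad T_{q,i}\,\dot q_i=f_{q,i}(v_i)-q_i. \tag{4}$$

The box $\mathcal B=\{0\le p_i\le\bar p_i,\ |q_i|\le\bar q_i\}$ is forward invariant. An equilibrium is *globally stable* if it is Lyapunov stable and attracts every state in $\mathcal B$.

### 3.2 Definitions

The *target* inverter, at node $A$, uses Volt-Watt control only. Its ramp starts at a fixed voltage $V_{\rm knee}$ and has adjustable width $\epsilon$. With $p_A=\bar p_A(1-y)$, its equation is

$$T_{p,A}\,\dot y=\xi-y,\qquad \xi=\sigma\big((v_A-V_{\rm knee})/\epsilon\big). \tag{5}$$

In *open loop*, the second equation is dropped and the command $\xi:[0,\infty)\to[0,1]$ is any measurable function, extended by zero to negative times. All other inverters remain in closed loop.

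For positive integers $M$ and $U$, a kernel $k:[0,\infty)\to\mathbb Z$ is *admissible of size $(M,U)$* if it is constant on each interval $[i,i+1)$, vanishes on $[U,\infty)$, and satisfies

$$|k|\le M,\qquad \int_0^t k\le0\quad\text{for all }t\ge0.$$

## 4 Feeder Synthesis

**Theorem 1.** *Let $k$ be admissible of size $(M,U)$ and let $1/\zeta$ be a positive integer. In time polynomial in $M$, $U$ and $1/\zeta$, one can construct a feeder with $T_{p,A}\le1/100$, a state $\mathbf s^*$ at which all voltages equal $v_0$, and a rational $\gamma>0$ with the following properties. On $\mathcal B$, all voltages are within $0.001$ of $v_0$. For every open-loop command, the bound*

$$\Big|\frac{v_A(t)-v_0}{\gamma}-(k*\xi)(t)\Big|\le\frac\zeta2 \tag{6}$$

*holds*

*(i) for all sufficiently large $t$, from every initial state in $\mathcal B$;*

*(ii) for all $t\ge0$, from every initial state in a neighborhood of $\mathbf s^*$ in $\mathcal B$ that does not depend on $\xi$.*

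*Moreover, $\mathbf s^*$ is a globally stable equilibrium when $\xi\equiv0$.*

### 4.1 Kernel approximation

Put $\varepsilon=\zeta/10$, $\nu=(2M/\varepsilon)^2U^3$ and $k_\nu(t)=k(t/\nu)/\nu$. The first step adapts the classical approximation by Erlang densities.

**Lemma 1.** *One can compute in polynomial time an integer $N$ and rationals $\lambda\in(0,1)$ and $\alpha_1,\dots,\alpha_N>0$ such that*

$$G=-\sum_{j=1}^N\alpha_j\big(\ell^j-(1-\lambda)\ell^{j+1}\big) \tag{7}$$

*satisfies $\|G-k_\nu\|_1\le3\varepsilon$. The numbers $N$, $1/\lambda$ and $\sum_j\alpha_j$ are polynomially bounded.*

*Proof.* Let $X_n$ be a sum of $n$ independent unit exponential variables. Then $\sum_{j\le n}\ell^j(t)=\Pr(X_n>t)$, so

$$\Big\|\mathbf 1_{[0,n)}-\sum_{j\le n}\ell^j\Big\|_1=\mathbb E|X_n-n|\le\sqrt n.$$

Let $\kappa_j$ be the value of $k_\nu$ on $[j-1,j)$. It vanishes for $j>N_0=\nu U$. The function $k_\nu$ is a combination of $U$ such indicators, with $n\le N_0$ and coefficients of modulus at most $2M/\nu$. Hence

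$$\Big\|k_\nu-\sum_j\kappa_j\ell^j\Big\|_1\le 2MU\sqrt{N_0}/\nu=\varepsilon.$$

Now decrease $\kappa_1$ by $\varepsilon$. All partial sums of the $\kappa_j$ are then at most $-\varepsilon$, and $\sum_j|\kappa_j|\le2MU$. Set

$$\lambda=\frac{\varepsilon}{2MUN_0},\qquad N=N_0+\frac{2MU}{\lambda\varepsilon},\qquad \alpha_j=-\sum_{i\le j}(1-\lambda)^{j-i}\kappa_i.$$

For $j\le N_0$, one has $\alpha_j\ge\varepsilon-2MU\lambda(N_0-1)>0$. For larger $j$, one has $\alpha_j=(1-\lambda)^{j-N_0}\alpha_{N_0}>0$. Also $\alpha_j\le2MU$, and $(1-\lambda)^n\le1/(n\lambda)$ gives $\alpha_N\le\varepsilon$. Finally,

$$G=\sum_j\kappa_j\ell^j+(1-\lambda)\alpha_N\ell^{N+1},$$

so the three errors total at most $3\varepsilon$. ∎

### 4.2 Network construction

Let $\Gamma=\lceil\max(100,N,1/\lambda,\sum_j\alpha_j,1/\varepsilon)\rceil$ and

$$\eta=\Gamma^{-4},\qquad \Lambda=\eta^{-N-7},\qquad \delta=\Lambda^{-N-3},\qquad \gamma=\delta\eta/v_0. \tag{8}$$

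The feeder has a trunk $0,A,B,1',\dots,N'$. A service line joins each trunk node $j'$ to a leaf $j$. Inverters are placed at $A$, $B$ and $1,\dots,N$, with the data in Table 1. Every ramp except that of $A$ is centered at $v_0$.

**Table 1.** Inverter parameters. The last column defines the variables $y,b,z_j,c_j$.

| Function | Limit | Ramp width | Time constant | Output |
|---|---|---|---|---|
| Volt-Watt at $A$ | $\delta$ | $\epsilon$ | $1$ | $\delta-\delta y$ |
| Volt-Var at $B$ | $4\delta(1-\lambda\eta^2)/\lambda$ | $4\delta\eta^2/v_0$ | $1/\lambda$ | $-\bar q_B/2+\delta b$ |
| Volt-Watt at $j$ | $2\delta^2\eta\alpha_j$ | $2\delta\eta^{j+3}/v_0$ | $1$ | $\bar p_j/2+\delta^2\eta\alpha_jz_j$ |
| Volt-Var at $j$ | $2(1-\eta^2)\delta^{j+1}\eta^{j-2}$ | $2\delta\eta^j/v_0$ | $\delta$ | $-\bar q_j/2+(\delta\eta)^{j+1}c_j$ |

Let $\mathbf s^*$ be the state at which these variables vanish, and set each load equal to the local generation at $\mathbf s^*$. All flows then vanish at $\mathbf s^*$. The lines are listed in Table 2, where

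$$w_i=\frac{v_i^2-v_0^2}{2\delta},\qquad \Pi=\eta\sum_{j=1}^N\alpha_jz_j.$$

**Table 2.** Line parameters.

| Line | $r$ | $x$ | Main term of the rise in $w$ |
|---|---|---|---|
| $0$ to $A$ | $1$ | $1$ | $b-y$ |
| $A$ to $B$ | $1/\delta$ | $\delta$ | $\Pi$ |
| Trunk line into $j'$ | $1$ | $\delta^{-j}$ | $\eta^{j+1}c_j$ |
| $j'$ to $j$ | $\eta^{j+1}/(\delta\alpha_j)$ | $1$ | $\eta^{j+2}z_j$ |

All entries have polynomial bit length.

The fast Volt-Var function at $j$ holds its terminal voltage almost constant, and the small remainder drives the slower Volt-Watt function. The resulting real power creates a voltage across the resistive service line. This voltage appears on the trunk and drives the next inverter, so the trunk acts as a chain of lags. The real powers return through the reactive trunk with little effect on it and are summed on the resistive line from $A$ to $B$.

### 4.3 Error bounds

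With $e_0=0$, define

$$z_0=\frac{y-b-\Pi}{\eta^2},\qquad e_j=z_{j-1}-\eta z_j+\eta e_{j-1},\qquad g_j=c_j-(1-\eta^2)e_j. \tag{9}$$

Then $(y,z_0,\dots,z_N,g_1,\dots,g_N)$ are affine coordinates centered at $\mathbf s^*$. Let $\rho$ be the largest of their moduli.

**Lemma 2.** *On $\mathcal B$, all voltages are within $0.001$ of $v_0$. Write $\|f\|=\limsup_{t\to\infty}|f(t)|$. For every command and every initial state in $\mathcal B$,*

$$\|\rho\|\le2\|\xi\|,\qquad \big\|(v_A-v_0)/\gamma-G*\xi\big\|\le1/\Gamma.$$

*Both bounds also hold for $\|f\|=\sup_{t\ge0}|f(t)|$ after adding $C_0\,\rho(0)$ to their right sides, where $C_0$ depends only on the feeder.*

*Proof.* **Voltages.** Equation (9) gives $|e_j|\le2\max_i|z_i|$, $|b|\le2\rho$ and $|c_j|\le3\rho$. On $\mathcal B$, one has $|z_j|\le1$ for $j\ge1$, $|b|\le6\Gamma$ and $|c_j|\le3\eta^{-3}$. Consequently

$$|z_0|\le\eta^{-3}/2,\qquad |e_j|\le\eta^{-3},\qquad \rho\le4\eta^{-3}.$$

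By (2), the rise in $w$ across each line differs from its main term by at most $3\delta\rho$. For example, the exact rise on the trunk line into $j'$ is

$$\delta\eta\sum_{i\ge j}\alpha_iz_i+\sum_{i\ge j}\delta^{i-j}\eta^{i+1}c_i.$$

The main terms sum to $-\Pi-\eta^2z_0$ at $A$ and to $-\eta^2z_0$ at $B$. At leaf $j$ they sum to

$$-\eta^2z_0+\sum_{i\le j}\eta^{i+1}c_i+\eta^{j+2}z_j=-\eta^{j+3}e_j+\sum_{i\le j}\eta^{i+1}g_i,$$

because the terms $\eta^{i+1}(1-\eta^2)e_i$ telescope by (9). It follows that $|w_i|\le\rho$ at every node. Hence $|v_i^2-v_0^2|\le8\delta\eta^{-3}$, which proves the voltage bound.

Put $\tilde w_i=v_0(v_i-v_0)/\delta$. Then $|\tilde w_i-w_i|=2\delta w_i^2/(v_i+v_0)^2\le4\eta^{-3}\delta\rho$. A path has at most $N+3$ lines, so $\tilde w_i$ differs from the sum of the main terms by at most $\eta^{-4}\delta\rho$. Therefore

$$\tilde w_A=-\eta\Big(\sum_j\alpha_jz_j+\eta z_0+d_A\Big),\quad \tilde w_B=-\eta^2(z_0+d_0),\quad \tilde w_j=-\eta^{j+3}(e_j+\chi_j), \tag{10}$$

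where

$$\chi_j=d_j-\sum_{i\le j}\eta^{i-j-2}g_i,\qquad |d_A|,|d_0|,\dots,|d_N|\le\Lambda\delta\rho.$$

Substitution in (3) and (4) gives the exact equations

$$\begin{aligned}
\dot y&=\xi-y,& \dot b&=(1-\lambda\eta^2)\operatorname{sat}_2(z_0+d_0)-\lambda b,\\
\dot z_j&=\operatorname{sat}_1(e_j+\chi_j)-z_j,& \delta\,\dot c_j&=(1-\eta^2)\operatorname{sat}_{\eta^{-3}}(e_j+\chi_j)-c_j.
\end{aligned} \tag{11}$$

The rest of the proof uses a scalar comparison. If $\tau>0$ and $\tau\frac{d}{dt}|f|\le-|f|+\varphi$ almost everywhere, then $\|f\|\le\|\varphi\|$. The same holds with $-\min(|f|,1)$ in place of $-|f|$, provided $\sup\varphi<1$. Let $\beta=\max(\|\rho\|,\|\xi\|)$, which is finite.

**Fast states.** Equations (9) and (11) give $|\dot z_j|\le\eta^{-N-2}\rho$ for $j\ge1$ and $|\dot z_0|\le\eta^{-N-5}\max(\rho,\xi)$. Thus $|\dot e_j|\le\Lambda\max(\rho,\xi)$.

Since $|e_j|\le\eta^{-3}$, the last saturation in (11) equals $e_j+\vartheta\chi_j$ for some $\vartheta(t)\in[0,1]$. Hence

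$$\delta\,\dot g_j=-g_j+(1-\eta^2)(\vartheta\chi_j-\delta\,\dot e_j).$$

The coefficient of $g_j$ in $\chi_j$ is negative, so that term only adds damping. Comparison yields

$$\|g_j\|\le\eta^{-N-1}\sum_{i<j}\|g_i\|+2\Lambda\delta\beta.$$

By induction, $\|g_j\|\le\Lambda^{j+1}\delta\beta$, and so $\|\chi_j\|\le\Lambda^{N+2}\delta\beta$. In particular,

$$\|g_j\|,\ \|\chi_j\|,\ \|d_0\|,\ \|d_A\|\le\eta\beta,\qquad \|e_j+\chi_j-z_{j-1}\|\le4\eta\beta. \tag{12}$$

**Slow states.** Let $h=\xi-(1-\lambda)y$. Define reference signals, all starting at zero, by

$$\eta^2\dot{\hat z}_0=h-\hat z_0,\qquad \dot{\hat z}_j=\hat z_{j-1}-\hat z_j.$$

Since $|h|\le\max(\xi,y)$ and $\|y\|\le\|\xi\|$, they satisfy $|\hat z_j|\le1$ and $\|\hat z_j\|\le\|\xi\|$. Put $\Delta_j=z_j-\hat z_j$ and $\psi=\dot\Pi+\lambda\Pi$. By (11) and (12), $|\psi|\le2\eta\Gamma$ and $\|\psi\|\le4\eta\Gamma\beta$. Differentiating (9) gives

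$$\eta^2\dot z_0=h-\psi-(1-\lambda\eta^2)\operatorname{sat}_2(z_0+d_0)-\lambda\eta^2z_0.$$

The function $z\mapsto(1-\lambda\eta^2)\operatorname{sat}_2(z)+\lambda\eta^2z$ is increasing and equals $z$ on $[-2,2]$. Therefore

$$\eta^2\tfrac{d}{dt}|\Delta_0|\le-\min(|\Delta_0|,1)+|\psi|+|d_0|.$$

Here $|\psi|+|d_0|<1/2$ at all times, so $\|\Delta_0\|\le5\eta\Gamma\beta$. For $j\ge1$, the identity $\operatorname{sat}_1(\hat z_{j-1})=\hat z_{j-1}$ and (12) give $\|\Delta_j\|\le\|\Delta_{j-1}\|+4\eta\beta$. Thus

$$\|\Delta_j\|\le9\eta\Gamma\beta\qquad(0\le j\le N). \tag{13}$$

It follows that $\beta\le\|\xi\|+9\eta\Gamma\beta$, and hence $\beta\le2\|\xi\|\le2$.

**Output.** The identity

$$\frac1{1+s}\Big(1-\frac1{1+\eta^2s}\Big)=\eta^2\Big(1-\frac1{1+s}\Big)\frac1{1+\eta^2s}$$

shows that $|\hat z_j-\ell^j*h|\le2\eta^2$ for $j\ge1$. Also $h=\xi-(1-\lambda)(\ell^1*\xi+y(0)e^{-t})$. Since $(v_A-v_0)/\gamma=\tilde w_A/\eta$, equations (7), (10) and (13) give

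$$\big\|(v_A-v_0)/\gamma-G*\xi\big\|\le(9\eta\Gamma^2+2\eta)\beta+2\eta^2\Gamma\le1/\Gamma.$$

For the supremum norm, each of the finitely many comparisons adds an initial value of modulus at most $\rho(0)$. The term $y(0)e^{-t}$ is also at most $\rho(0)$. Carrying these terms through the same linear inequalities gives the constant $C_0$. ∎

*Proof of Theorem 1.* Lemmas 1 and 2 bound the error relative to $k_\nu*\xi$ by $4\varepsilon$ in the limit, and by $4\varepsilon+C_0\rho(0)$ at all times. Since $5\varepsilon=\zeta/2$, statements (i) and (ii) hold for $k_\nu$. Dividing every time constant by $\nu\ge100$ replaces $k_\nu$ by $k$. When $\xi\equiv0$, the two versions of the bound on $\rho$ give global attraction and Lyapunov stability. ∎

## 5 Stability Analysis

Let a Boolean circuit compute $F:\{0,1\}^n\to\{0,1\}^n$ and $H:\{0,1\}^n\to\{0,1\}$. An *infinite run* is a sequence $u_0,u_1,\dots$ with $u_{f+1}=F(u_f)$ and $H(u_f)=1$ for all $f$.

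Existence of an infinite run is PSPACE-hard by a standard argument. Let $u$ hold a configuration of a polynomial-space machine and a counter that outlasts its computation. The map $F$ advances both, leaving halted configurations unchanged, and restores the initial configuration when the counter overflows. Let $H=0$ exactly when the counter is about to overflow and the configuration is not accepting. Every infinite run passes through a reset, so one exists exactly when the machine accepts.

**Theorem 2.** *From the circuit one can construct in polynomial time a feeder (2)–(5), a state $\mathbf s^*$ and a rational $\epsilon_0>0$. For every $\epsilon>0$, the state $\mathbf s^*$ is a locally asymptotically stable equilibrium, and the following hold.*

*(a) If there is no infinite run, $\mathbf s^*$ is globally stable for every $\epsilon>0$.*

*(b) If there is an infinite run, then for every $\epsilon\le\epsilon_0$ there is a nonempty open set of initial states from which*

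$$\liminf_{t\to\infty}p_A\le0.01\,\bar p_A,\qquad \limsup_{t\to\infty}p_A\ge0.99\,\bar p_A.$$

*In particular, deciding global stability of (2)–(4) with unrestricted rational data is PSPACE-hard.*

The proof first encodes the circuit in a set of integer lags and then converts the lags into an admissible kernel.

### 5.1 Encoding a circuit in lags

By the usual dual-rail conversion, the circuit can be written as a list of gates $1,\dots,m$ of the following form.

- Gates $2i-1$ and $2i$, for $i\le n$, are the *literals*: the $i$th bit of $u$ and its negation.
- Each later gate is the AND or OR of two distinct earlier gates, or a copy of one.
- Every bit of $F(u)$, and its negation, is computed by a gate strictly between $2n$ and $m$. That gate is declared the single input of the corresponding literal.
- Gate $m$ computes $H$.

Add a *clock*, gate 0, whose value is always 1. Let $W=m+2$. Let $n_i=2$ for AND gates and $n_i=1$ otherwise. Each gate $i\ge1$ receives a *data edge* of weight 1 from each input and a *clock edge* of weight $W-n_i$ from gate 0. Gate 0 receives a clock edge of weight $W$ from gate $m$.

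Gate $i$ is assigned the position $\pi_i=i+4m^2i^2+16m^4i^3$ in a *frame* of $K=3\pi_m+1$ integer slots. This is a classical power-sum construction of a Sidon-type set. The base-$4m^2$ expansion of a sum of three positions reveals the first three power sums of their indices, which determine the indices. Hence

$$\text{a sum of three positions modulo }K\text{ determines the multiset of indices.} \tag{14}$$

In particular, the residues $\pi_i-\pi_j$ with $i\ne j$ are nonzero and distinct.

The *lag* of an edge $j\to i$ is $(\pi_i-\pi_j)\bmod K$. Let $\omega_d$ be the weight of the edge with lag $d$, and let $\omega_d=0$ for all other integers $d$. A positive integer is *allowed* if it is congruent modulo $K$ to some $\pi_i-\pi_j$, possibly with $i=j$, and is not one of the $n$ integers $\pi_{2i}-\pi_{2i-1}$. All edge lags are allowed. For a set $\mathcal S$ of slots, define

$$\Sigma(a)=\sum_{a'\in\mathcal S}\omega_{a-a'}.$$

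An element $a'$ *supports* $a$ if $\omega_{a-a'}>0$.

**Lemma 3.** *Let $\mathcal S$ be an infinite set of nonnegative integers. Suppose that every positive difference of at most $3K$ between its elements is allowed, and that $\Sigma(a)\ge W$ for all large $a\in\mathcal S$. Then there is an infinite run.*

*Proof.* Fix a large $a\in\mathcal S$. Each $a'\in\mathcal S\cap[a-3K,a]$ that is not congruent to $a$ has a unique pair $(i,j)$ with $a'-a\equiv\pi_i-\pi_j$.

Consider two such pairs $(i,j)$ and $(i',j')$. The difference of the two elements is congruent to some $\pi_g-\pi_h$, so (14) gives $\{i,j',h\}=\{j,i',g\}$ as multisets. If $i\ne i'$ and $j\ne j'$, both $i$ and $j'$ would have to match the single entry $g$. Thus any two pairs share a coordinate. It follows that all pairs share their second coordinate, or all share their first.

Consequently, for some offset $b$, either every element of $\mathcal S\cap[a-3K,a]$ is congruent to some $b+\pi_i$, or every element is congruent to some $b-\pi_i$. Call $i$ the label of the element.

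The second alternative is impossible. In it, an element labeled $j$ is supported by one labeled $i$ with the weight of the edge $j\to i$, and each label supplies at most one supporter. Gates other than 0 and $m$ have total outgoing weight below $W$. Hence all labels in $[a-2K,a]$ are 0 or $m$. The edge $0\to m$ has weight below $W$, so all labels in $[a-K,a]$ are $m$. Then $\Sigma(a)=0$, a contradiction.

In the first alternative, any two incongruent elements determine $b$ modulo $K$. Consecutive large elements $a'<a$ are less than $K$ apart, so the ranges $[a-3K,a]$ and $[a'-3K,a']$ both contain $a'$ and a supporter of $a'$. The offset is therefore eventually constant. After a translation, every large element has the form $fK+\pi_i$. In that case, say that gate $i$ *fires* in frame $f$.

A firing gate $i\ge1$ needs the clock in its own frame and $n_i$ firing inputs. The inputs lie in the previous frame if $i$ is a literal and in the same frame otherwise. A firing clock needs gate $m$ in the previous frame. Since $\mathcal S$ is infinite, gate $m$ fires in every late frame.

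Complementary literals never fire in the same frame. Fix a late frame $f$ and choose $u$ that satisfies all its firing literals. By induction over the slots, every gate firing in frame $f+t$ has value 1 on $F^t(u)$. Hence $H(F^t(u))=1$ for all $t\ge0$. ∎

**Lemma 4.** *Given an infinite run, let $\mathcal S$ consist of the slots $fK+\pi_i$ for which gate $i$ has value 1 on $u_f$. Let $\mu>\pi_m$ be an integer.*

*(a) If $\mu\in\mathcal S$, its distance from every earlier element is allowed and $\Sigma(\mu)\ge W$. Its support consists of one clock edge and at most two data edges.*

*(b) If $\mu\notin\mathcal S$, then either $\Sigma(\mu)\le W-1$, or its distance from some element of $\mathcal S\cap[\mu-3K,\mu)$ is not allowed.*

*Proof.* If $\mu=fK+\pi_i$, then by (14) only edges into gate $i$ contribute to $\Sigma(\mu)$. The weights give $\Sigma(\mu)\ge W$ exactly when gate $i$ has value 1. The excluded distances $\pi_{2l}-\pi_{2l-1}$ could occur only between complementary literals of one frame. This proves both claims for such $\mu$.

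Otherwise $\mu$ is congruent to no position. The preceding $2K$ slots contain the clock, a literal and gate $m$ of some frame. If all three distances were allowed, then $\mu\equiv\pi_j+\pi_g-\pi_h$ for three different values of $j$, each time with $h\notin\{j,g\}$. By (14), any two such representations have the same $h$ and the same multiset $\{j,g\}$. This multiset cannot contain three different values. ∎

### 5.2 Pulses in continuous time

Set

$$\Omega=\sum_d\omega_d,\quad \zeta=\frac1{10\Omega},\quad M=1000\,\Omega^2,\quad L=1000,\quad U=4LK,\quad \theta=W-\tfrac12.$$

The *window* of an allowed integer $d$ is $[Ld-50,Ld+50)$. Let $\mathcal I$ be $[1,U)$ with all windows removed, so that $[1,950)\subset\mathcal I$. Define

$$k(t)=\begin{cases}1&\text{if }t\text{ is in the window of a data lag},\\ \omega_d&\text{if }t\in[Ld,Ld+3)\text{ and }d\text{ is a clock lag},\\ -M&\text{if }t\in\mathcal I,\\ 0&\text{otherwise.}\end{cases} \tag{15}$$

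The positive part of $k$ has integral at most $100\Omega=M\zeta$. Since $k=0$ on $[0,1)$ and $k=-M$ on $[1,2)$, the kernel is admissible. The feeder will enforce two rules:

$$\xi(t)>0\ \Longrightarrow\ (k*\xi)(t)>\theta-\zeta, \tag{16}$$

$$\xi(t)<1\ \Longrightarrow\ (k*\xi)(t)<\theta+\zeta. \tag{17}$$

The *mass* of a set of times is the integral of $\xi$ over it.

**Lemma 5.** *Suppose that there is no infinite run and that a command $\xi$ satisfies (16) for all large $t$. Then $\xi(t)=0$ for all large $t$.*

*Proof.* Call $t$ *active* if it lies in the final interval on which (16) holds and $\xi(t)>0$. For active $t$, rule (16) implies that $t-\mathcal I$ has mass below $\zeta$. Apply this to active times approaching the supremum of the active times in an interval of length 100. It shows that every sufficiently late interval of that length has mass at most $1+\zeta$.

Call an active time $t$ *heavy* if $[t-100,t+100]$ has mass above $\zeta$. A late interval of length 100 with mass above $\zeta$ contains a heavy time. At every active time,

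$$W-\tfrac12-\zeta<\sum_d\omega_d\int_{t-Ld-50}^{t-Ld+50}\xi. \tag{18}$$

One of these integrals must exceed $\zeta$. If the lemma fails, the heavy times are therefore unbounded.

Let $t'<t$ be heavy with $t-t'\le L(3K+1)$. The interval $[t'-100,t'+100]$ cannot lie in $t-\mathcal I$. Hence

$$|t-t'-Ld|\le150\quad\text{for some }d\text{ that is zero or allowed.} \tag{19}$$

Choose a maximal set $t_1<t_2<\cdots$ of heavy times with gaps greater than 150. By (19), the gaps are at least 850. Put $a_1=0$, and let $a_{j+1}-a_j$ be a nearest integer to $(t_{j+1}-t_j)/L$. Whenever $0<a_j-a_i\le3K$,

$$a_j-a_i\text{ is allowed},\qquad |t_j-t_i-L(a_j-a_i)|\le150. \tag{20}$$

For $j=i+1$, this follows from (19). For larger $j-i$, induction bounds the error by 300, and (19) reduces it to 150 because $300+150<L$.

Let $\mathcal S=\{a_j\}$ and apply (18) at a late $t_j$. If the integral for an edge lag $d$ exceeds $\zeta$, some $t_i$ satisfies $|t_j-t_i-Ld|\le200$. Rounding at most doubles each gap, so $a_j-a_i\le2K$. Then (20) forces $a_j-a_i=d$.

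Every integral in (18) is thus at most $1+\zeta$, and is at most $\zeta$ unless $a_j-d\in\mathcal S$. Therefore

$$W-\tfrac12-\zeta<\Sigma(a_j)+\zeta\Omega.$$

Since $\Sigma(a_j)$ is an integer, it is at least $W$. Lemma 3 now gives an infinite run, a contradiction. ∎

A *pulse at $\tau$* is a function with values in $[0,1]$ that equals 1 on $[\tau+\zeta,\tau+1-\zeta]$ and vanishes outside $[\tau-\zeta,\tau+1+2\zeta]$. Its mass lies between $1-2\zeta$ and $1+3\zeta$.

**Lemma 6.** *Let $\mathcal S$ be as in Lemma 4 and put $t_*=L\pi_m+L/2$. Suppose that on $[0,t_*)$ the command is the indicator of the intervals $[La,La+1]$ with $a\in\mathcal S$ and $a\le\pi_m$. Suppose also that (16) and (17) hold for $t\ge t_*$. Then $\xi$ consists of one pulse for each $a\in\mathcal S$, at times $t_a$ more than $L/2$ apart.*

*Proof.* The pulses are established in order. Let $o_a=t_a-La$, which is zero in frame 0. For later $a$, let $a^*$ be its supporter through a clock edge. The induction also proves $0\le o_a-o_{a^*}\le1$.

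Suppose that $\xi$ has the stated form before $t_{a^-}+L/2$, and let $a$ be the element following $a^-$. Put $o=o_{a^-}$. The clock offset increases by at most 2 per frame. Hence the known offsets in the frame of $a^-$ and the five preceding frames are within 11 of $o$. The pulse of each such $a'$ is supported within 13 of $La'+o$. Older pulses are beyond the support of $k$.

For $t\ge t_{a^-}+L/2$, let $E(t)$ be the contribution of the known pulses to $k*\xi$, and let

$$\mu(t)=\lfloor(t-o)/L+1/2\rfloor>a^-.$$

The delays from the pulse of $a'$ to $t$ lie within 513 of $L(\mu-a')$. This pulse therefore contributes at most $(1+3\zeta)\omega_{\mu-a'}$. If $\mu-a'\le3K$ is not allowed, it contributes at most $-M(1-2\zeta)$, which makes $E$ negative. By Lemma 4(b), $E(t)\le\theta-\zeta$ while $\mu(t)<a$.

Now let $\mu(t)=a$. Put $d=a-a^*$ and $t'=t_{a^*}+Ld$, so that $|t'-La-o|\le11$. Let $J(t)$ be the mass of the pulse of $a^*$ in $(t-Ld-3,t-Ld]$. Let $D\le2(1+3\zeta)$ be the total mass of the pulses that support $a$ through data edges. By Lemma 4(a),

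$$E(t)\le\omega_dJ(t)+D,$$

with equality when $|t-La-o|\le30$. This has three consequences.

- For $t\le t'+\zeta$, one has $J\le2\zeta$ and $E<\theta-\zeta$.
- On $[t'+\zeta,t'+1-\zeta]$, the function $E$ increases with slope $\omega_d\ge1$.
- On $[t'+1-\zeta,t'+2]$, one has $E\ge(1-2\zeta)W>\theta+\zeta$.

Let $t_a\in(t',t'+1)$ be the time at which $E=\theta$. Then $0\le o_a-o_{a^*}\le1$. Moreover, $E\le\theta-\zeta$ up to $t_a-\zeta$, and $E\ge\theta+\zeta$ on $[t_a+\zeta,t_a+1]$.

Because $k=0$ on $[0,1)$, new values of $\xi$ affect $k*\xi$ only after one time unit. Applying (16) on successive unit intervals shows that no new mass appears before $t_a-\zeta$. Thus $k*\xi=E$ up to $t_a+1-\zeta$, and (17) gives $\xi=1$ on $[t_a+\zeta,t_a+1-\zeta]$.

For $t_a+1+2\zeta\le t\le t_a+L/2$, the interval $[t_a+\zeta,t_a+2\zeta]$ contributes $-M\zeta$. Hence $k*\xi\le0$ and $\xi=0$ there. This completes the induction. ∎

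### 5.3 Closing the loop

*Proof of Theorem 2.* The numbers $M$, $U$ and $1/\zeta$ are polynomial in $m$. Apply Theorem 1 to (15) and choose

$$V_{\rm knee}=v_0+\gamma\theta,\qquad \epsilon_0=\gamma\zeta/2.$$

Near $\mathbf s^*$, the voltage at $A$ is below $V_{\rm knee}$, so $\xi=0$. Hence $\mathbf s^*$ is locally asymptotically stable. Whenever (5) and (6) hold, rule (16) follows for every $\epsilon>0$, and rule (17) follows for $\epsilon\le\epsilon_0$.

Suppose that there is no infinite run. By Theorem 1(i) and Lemma 5, every trajectory eventually has $\xi=0$. The last statement of Theorem 1 then gives convergence to $\mathbf s^*$. This proves (a).

Suppose that there is an infinite run. Take a nonempty open set of states in the interior of $\mathcal B$ and within the neighborhood of Theorem 1(ii). Apply the initial command of Lemma 6 in open loop until $t_*$. The flow map is continuous and injective, so the resulting states form an open subset of $\mathcal B$.

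Start the closed loop from any of these states. Theorem 1(ii) applies to the concatenated command, and Lemma 6 gives infinitely many pulses. Each contains an interval of length $1/2$ with $\xi=1$ and is followed by one with $\xi=0$. Since $T_{p,A}\le1/100$, the variable $y$ rises above $0.99$ and falls below $0.01$ each time. This proves (b). ∎

Define a *criterion* to be a polynomial-time algorithm that reads a feeder, its curves, a rational equilibrium and a certificate of polynomial length, and accepts only if the equilibrium is globally stable. Explicit inequalities of the form (1) need no certificate. Quadratic Lyapunov functions, multiplier tests and sum-of-squares proofs qualify when their rational certificates have polynomial size.

The *critical width* $\epsilon^*$ is the infimum of those $\epsilon'>0$ for which the feeder is globally stable at all widths $\epsilon\ge\epsilon'$.

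**Corollary 1.** *Consider feeders (2)–(5) with unrestricted rational data. Unless NP = PSPACE, for every criterion there is a feeder with $\epsilon^*=0$ and a positive width at which the criterion accepts no certificate. Unless P = PSPACE, no polynomial-time algorithm approximates $\epsilon^*$ within any multiplicative factor.*

*Proof.* In Theorem 2, case (a) has $\epsilon^*=0$ and case (b) has $\epsilon^*\ge\epsilon_0$. A criterion that could certify every instance of (a) at width $\epsilon_0$ would place the nonexistence of an infinite run in NP. That problem is PSPACE-hard, because PSPACE is closed under complement. A multiplicative approximation would distinguish the two cases in polynomial time. ∎

## 6 Discussion

Criterion (1) may be improved on many feeders, but Corollary 1 shows that no efficiently checkable replacement has a finite worst-case loss in the Volt-Watt slope, unless NP = PSPACE. The obstruction persists with complete network information and only one adjustable curve. In the attack scenario of [1], it means that deciding whether one steepened Volt-Watt ramp permits a sustained oscillation is PSPACE-hard.

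Two common checks do not expose these oscillations. The target operates on the flat part of its curve at $\mathbf s^*$, so the linearization does not depend on $\epsilon$. All voltages also stay within $0.001$ pu of $v_0$, so the $0.01$ pu flicker threshold used in [1] is never reached. Theorem 2 therefore holds with that local policy enabled. Meanwhile the real power at the substation swings by more than $97\%$ of $\bar p_A$, since the other inverters together have less than $1\%$ of that capacity.

The constructed feeders are not representative of installed networks. They combine almost purely resistive and almost purely reactive lines, widely separated time constants and very narrow ramps. No hardness is claimed for bounded R/X ratios or for settings within the ranges permitted by grid codes, and no matching complexity upper bound is claimed. Whether such restrictions admit a criterion with bounded conservatism is left for future work.
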